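\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\QQ{\mathbb Q}\def\RR{\mathbb R}
\def\cA{\mathcal A}\def\cD{\mathcal D}\def\cY{\mathcal Y}\def\cP{\mathcal P}\def\cN{\mathcal N}
\def\KL{\mathrm{KL}}\def\TV{\mathrm{TV}}\def\Id{\mathbf I}

\begin{document}

\title{Optimal ranking of volatility forecasts via additive losses:\\ An error exponent perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To rank volatility forecasts one chooses a loss, a proxy for the unobserved variance, and a way to aggregate over time. We ask how unlikely a false ranking can be made when all these choices are free. We allow every rule that compares two forecasts using only those forecasts and the data, and that never produces a cycle. The conditional distribution may move freely within any weakly compact family, forecasts lie in a compact set, and the performance gap is continuous. At every gap size except possibly one, we find the exact exponential rate of the minimax error probability, against one rival or exponentially many. It is the value of a one-period convex program, and every smaller rate is guaranteed at all sample sizes by a plain sum of one-period losses. We give three applications. For variances in $[1,2]$ and a bounded fourth moment, the threshold gap for consistent ranking under a continuous target loss is twice the uniform distance from that loss to the losses of Patton's affine form, whatever proxy is used. In the same model, the exponent for beating a rival with twice one's mean squared error plus a small $r$ has order $r^{3/2}\log(1/r)$, while order $r$ is attainable if cycles are allowed. Finally, for $n\gtrsim\epsilon^{-2}$ Gaussian assets with covariance eigenvalues in $[1/2,2]$ and a small probability $\epsilon$ of arbitrary jumps, rankings separate the true covariance from a rival only at squared Frobenius error of order $\epsilon n$, while pairwise comparisons need only $O(\epsilon^2)$.
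\end{abstract}

\section{Introduction}

Volatility is never observed, so its forecasts are judged against a proxy such as the squared return (Andersen and Bollerslev, 1998). A proxy can reverse the order of two forecasts. Hansen and Lunde (2006) and Patton (2011) identified the losses for which an unbiased proxy preserves the order in expectation. Laurent, Rombouts and Violante (2013) treated covariance matrices, and Hoga and Dimitriadis (2023) treated conditional comparisons. These results belong to the wider theory of consistent scoring functions (Gneiting, 2011), which takes for granted that a forecast is judged by its average loss.

Wang, An and Zhu (2021) pointed out that a correct order in expectation is not enough. What matters to the user is the probability that the observed order is wrong, and with heavy-tailed returns this probability depends strongly on the proxy. They bounded it for clipped and Huber-type proxies, assuming independent returns and, for proxies built from a window, smooth volatility. They also compared forecasts after an optimal rescaling, which is no longer an average of one-period losses. Frederiksen, Matsui and Pedersen (2026) study the related effect of heavy tails on tests of predictive ability.

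Once the probability of a false ranking is the criterion, nothing evidently singles out average losses. We could use biased proxies built from the whole sample, trimmed means of losses, calibration statistics or fitted likelihoods. This leaves a basic question open. What is the smallest probability of a false ranking that any method can guarantee, and which method attains it?

We answer this question on the exponential scale. The competing methods are all the rules that order two forecasts from those two forecasts and the data, and never produce a cycle. Every method that gives each forecast a score is of this kind. For compact models in which the conditional distribution may change freely over time, Theorems \ref{thm1} and \ref{thm2} give the exact minimax error exponent, apart from at most one exceptional gap size. They also show that sums of one-period losses approach it arbitrarily closely. Thus the search over all proxies and all ways of aggregating reduces to the choice of one function of one forecast and one outcome. The theorems are not specific to volatility.

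The main idea is a lower bound. Suppose that each of two forecasts, viewed alone together with the outcome, has the same distribution. We embed the pair in a closed chain of forecasts in which every link has the law of the original pair, and whose length does not grow with the sample size. A rule without cycles must fail on some link. We then show by duality that such chains are the only obstacle to ranking by a loss.

The applications show what this reduction gives. Theorem \ref{thm3} extends Patton's characterization from unbiased proxies to all ranking methods, and measures exactly how far ranking fails for other target losses. Theorem \ref{thm4} finds the order of the best exponent under a fourth moment bound. Theorem \ref{thm5} shows that, for large covariance matrices with jumps, no ranking is consistent at gaps that pairwise comparison detects with exponentially small error.

The closest earlier results concern tests between two composite hypotheses. There, additive statistics are optimal or nearly so (Huber, 1965; Goldenshluger, Juditsky and Nemirovski, 2015), even against an adaptive adversary (Brand\~ao et al., 2020). Such tests are designed separately for each pair and need not fit together into an order. Coding theory distinguishes decoders that score each codeword from decoders that compare pairs (Csisz\'ar and K\"orner, 1981), and compares decoding scores for independently drawn codewords (Merhav, 2013). From that field we borrow the fractional moment device of Gallager (1965) and the form of the random coding exponent. Our forecasts, however, may depend arbitrarily on each other and on the state. The duality between cycles and potential functions is classical; see Rochet (1987). In robust learning, pairwise tournaments attain optimal rates (Lugosi and Mendelson, 2020), and robust estimates of risk differences have given better upper bounds than robust estimates of individual risks (Minsker and Mathieu, 2019). To our knowledge, the optimal exponent over all rules without cycles, and the sufficiency of additive losses for it, are new.

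Section \ref{sec2} defines the ranking problem and explains the role of cycles. Section \ref{sec3} states the main theorems, and Section \ref{sec4} applies them to volatility. Section \ref{sec5} discusses limitations. The proofs are collected in the appendix.

\section{Ranking of volatility forecasts}\label{sec2}

We first describe the methods under comparison and the criterion used to judge them. We then explain where unavoidable errors come from.

\subsection{Losses, proxies and ranking rules}

Outcomes $Y_1,\dots,Y_T$ lie in a space $\cY$, and a forecast is a sequence $h=(h_t)\in\cA^T$. In the leading example $Y_t$ is a return and $h_t$ predicts its conditional variance. All spaces are Polish and all maps are Borel.

A \emph{comparison rule} decides whether $h\succ g$, read as ``$h$ is better than $g$'', from $h$, $g$, the outcomes and an independent uniform variable $U$. It never declares both $h\succ g$ and $g\succ h$. It is a \emph{ranking rule} if, for every value of the outcomes and of $U$, there is no cycle
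\[
h^0\succ h^1\succ\dots\succ h^{k}=h^0 .
\]
Any real score of a forecast and the whole sample defines a ranking rule. This covers any loss paired with any proxy, the rescaled losses of Wang, An and Zhu (2021), and trimmed means of losses. A trimmed mean of loss \emph{differences} gives a comparison rule that may have cycles.

The simplest ranking rules are additive. For a bounded function $\ell$ on $\cA\times\cY$, put
\[
h\succ_\ell g\iff\sum_{t=1}^T\ell(h_t,Y_t)<\sum_{t=1}^T\ell(g_t,Y_t).
\]

\subsection{The error exponent perspective}

Let $\{P_\theta:\theta\in\Theta\}$ be the possible conditional laws of one outcome. A bounded \emph{gap function} $d(\theta,a,b)$ measures the advantage of the forecast value $a$ over $b$ in state $\theta$. For a target loss $L$, the usual choice is $d=L(\sigma_\theta^2,b)-L(\sigma_\theta^2,a)$. A closed set $\cD\subset\Theta\times\cA$ describes what is assumed about the better forecast. Taking $\cD=\Theta\times\cA$ assumes nothing, while a smaller set can require that forecast to be correct.

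A \emph{scenario with $N$ rivals} consists of a filtration $(\mathcal F_t)$, predictable processes $(\theta_t,h_t)\in\cD$ and $g^1_t,\dots,g^N_t\in\cA$, and adapted outcomes such that $Y_t$ has law $P_{\theta_t}$ given $\mathcal F_{t-1}$. Volatility and forecasts may thus react to past returns in any way. The scenario is \emph{deterministic} if the states and forecasts are nonrandom, so that the outcomes are independent. The error of a rule is
\begin{equation}\label{eq:delta}
\delta_T(\succ;r,N)=\sup_{\text{scenarios}}\PP\bigg(\exists j\le N:\ \frac1T\sum_{t=1}^Td(\theta_t,h_t,g^j_t)\ge r\ \text{ and }\ h\not\succ g^j\bigg).
\end{equation}
Let $\delta_T^*(r,N)$ be its infimum over all ranking rules. Our object is the exponential rate of decay of $\delta^*_T$. We also study the \emph{resolution}
\[
r^*=\inf\{r:\ \delta_T^*(r,1)\to0\}.
\]
The same quantity with all comparison rules allowed is denoted by $r^\circ$.

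\subsection{False ranking due to cycles}

Consider one period, with a random state $\theta$, forecast values $A$ and $B$, and outcome $Y$. We call their joint law \emph{balanced} if
\begin{equation}\label{eq:bal}
(A,Y)\overset{d}{=}(B,Y).
\end{equation}
A balanced law can favor $A$ in terms of the gap. For example, let $L$ be the absolute error and let the return $X$ be symmetric. With probability $1/2$, the state makes $X^2$ uniform on $\{1,2\}$, and $(A,B)=(3/2,1)$. With probability $1/4$ each, the state makes $X^2$ surely $1$ or surely $2$, and $(A,B)=(1,3/2)$. The three gaps are $1/2$, $1/2$ and $-1/2$, so the mean gap is $1/4$. Yet $(A,B,X)$ and $(B,A,X)$ have the same law, and no rule can tell which forecast is better.

Condition \eqref{eq:bal} is much weaker than this symmetry. Given $Y$, the pair $(A,B)$ may be a random edge of a long directed cycle. A pairwise comparison can then see the direction of the edge. A ranking rule cannot always follow that direction, because it would then contain a cycle itself. Lemma \ref{lem1} shows that this remains true over $T$ periods, with a failure probability that does not decrease with $T$.

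\section{Optimal ranking rules}\label{sec3}

\subsection{Problem setup}

\begin{assumption}\label{as1}
The spaces $\Theta$ and $\cA$ are compact, $\theta\mapsto P_\theta$ is weakly continuous, $\cD$ is nonempty, and $d$ is continuous on $\cD\times\cA$. Either $\cD=\Theta\times\cA$ or $\cA$ is finite.
\end{assumption}

The model need not be convex, dominated or parametric, and the outcomes need not be bounded.

To treat many rivals, we record the distribution $\nu$ of their forecast values in a period. Let $S=(\theta,A,\nu)$, where $(\theta,A)\in\cD$ and $\nu$ is a probability measure on $\cA$. For a law $Q$ of $(S,B,Y)$, let $\bar Q$ be the law with the same marginal for $S$ under which, given $S$, the variables $B\sim\nu$ and $Y\sim P_\theta$ are independent. Define the Kullback--Leibler divergences
\[
I(Q)=\KL(Q\,\|\,\bar Q),\qquad J(Q)=\KL(Q_{S,Y}\,\|\,\bar Q_{S,Y})\le I(Q).
\]
Here $J$ is the cost of atypical outcomes, and $I-J$ is the further cost of a lucky rival. For $\gamma\ge0$ and $\rho\in(0,1]$, write $\nabla\ell(a,b,y)=\ell(a,y)-\ell(b,y)$ and
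\[
\Lambda_\rho(\ell,\gamma)=\sup_{(\theta,a)\in\cD,\ \nu}\log\int\bigg(\int e^{\{\nabla\ell(a,b,y)+\gamma d(\theta,a,b)\}/\rho}\,\nu(db)\bigg)^{\rho}P_\theta(dy).
\]
In particular,
\[
\Lambda_1(\ell,\gamma)=\sup_{(\theta,a)\in\cD,\ b\in\cA}\big\{\gamma d(\theta,a,b)+\log\EE_\theta e^{\ell(a,Y)-\ell(b,Y)}\big\}\le\Lambda_\rho(\ell,\gamma),
\]
as one sees by taking $\nu$ to be a point mass. Suprema and infima over $\ell$ always run over bounded continuous functions.

\subsection{Ranking two forecasts}

Define
\begin{equation}\label{eq:E}
E(r)=\inf\big\{\EE_Q\,\KL(Q_{Y\mid\theta,A,B}\,\|\,P_\theta):\ Q\text{ balanced},\ \EE_Q\,d(\theta,A,B)\ge r\big\},
\end{equation}
where $Q$ is a law on $\cD\times\cA\times\cY$ and $\inf\emptyset=\infty$. Let $r_\infty=\sup\{r:E(r)<\infty\}$.

\begin{thm}\label{thm1}
Under Assumption \ref{as1}, for every $r\ne r_\infty$,
\[
\lim_{T\to\infty}-\frac1T\log\delta_T^*(r,1)=E(r)=\sup_{\ell,\ \gamma\ge0}\{\gamma r-\Lambda_1(\ell,\gamma)\}.
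\]
For every $c<E(r)$ there is a bounded continuous $\ell$ such that $\delta_T(\succ_\ell;r,1)\le e^{-cT}$ for all $T\ge1$. The limit is the same if only deterministic scenarios are allowed in \eqref{eq:delta}.
\end{thm}

\begin{rem}
Both expressions for the exponent are convex programs involving a single period. The second produces losses, and the first certifies how close they are to the best ranking rule. The last assertion says that feedback from returns to volatility and forecasts costs nothing in the exponent.
\end{rem}

\begin{cor}\label{cor1}
Under Assumption \ref{as1},
\begin{align*}
r^*&=\max\big\{\EE_Q\,d:\ Q\text{ balanced},\ Q_{Y\mid\theta,A,B}=P_\theta\big\}\\
&=\inf_\ell\ \max_{(\theta,a)\in\cD,\ b\in\cA}\big\{d(\theta,a,b)-\EE_\theta[\ell(b,Y)-\ell(a,Y)]\big\}.
\end{align*}
If $r>r^*$, some additive rule has exponentially small error. If $r<r^*$, then $\liminf_T\delta_T^*(r,1)>0$.
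\end{cor}

\begin{rem}
Let $\cA$ be finite, and let $\cP_a$ be the weakly compact set of laws for which $a$ is the correct report. Take $\cD=\{(P,a):P\in\cP_a\}$ and $d=1\{a\ne b\}$. If $r^*<1$, the corollary gives a loss with $\EE_P\ell(a,Y)<\EE_P\ell(b,Y)$ for all $P\in\cP_a$ and $b\ne a$. A large multiple of any such loss shows that $r^*=0$. Hence $r^*=0$ if the report is elicitable by a bounded continuous loss, and $r^*=1$ otherwise. Non-additive scores offer no way around elicitability here.
\end{rem}

\subsection{Ranking many forecasts}

For $R\ge0$, define
\begin{equation}\label{eq:ER}
E(r,R)=\inf\big\{\max\{J(Q),\,I(Q)-R\}:\ Q\text{ balanced},\ \EE_Q\,d\ge r\big\},
\end{equation}
where $Q$ is now a law of $(S,B,Y)$.

\begin{thm}\label{thm2}
Under Assumption \ref{as1}, $E(r,0)=E(r)$, and for every $R\ge0$ and $r\ne r_\infty$,
\[
\lim_{T\to\infty}-\frac1T\log\delta_T^*(r,\lfloor e^{RT}\rfloor)=E(r,R)=\sup_{\ell,\ \gamma\ge0,\ 0<\rho\le1}\{\gamma r-\rho R-\Lambda_\rho(\ell,\gamma)\}.
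\]
For every $c<E(r,R)$ there is a bounded continuous $\ell$ such that $\delta_T(\succ_\ell;r,N)\le e^{-cT}$ for all $T\ge1$ and $N\le e^{RT}$. The limit is the same if only deterministic scenarios are allowed.
\end{thm}

The theorem rests on the following two bounds and on a duality showing that they meet. Neither bound needs Assumption \ref{as1}.

\begin{prop}\label{prop1}
For all bounded $\ell$, $\gamma\ge0$, $\rho\in(0,1]$, $T$ and $N$,
\[
\delta_T(\succ_\ell;r,N)\le N^\rho\exp[-T\{\gamma r-\Lambda_\rho(\ell,\gamma)\}].
\]
\end{prop}

\begin{prop}\label{prop2}
Let $Q$ be balanced, with $I(Q)<\infty$ and $\EE_Q\,d>r$, and suppose that $A$ and $B$ take values in a set of $K$ points. For every $\eta>0$ there is $T_0$ such that, for all $T\ge T_0$, all $N$ and all ranking rules,
\[
\delta_T(\succ;r,N)\ge\frac1{4\,K!}\min\big\{e^{-(1+\eta)TJ(Q)},\ Ne^{-(1+\eta)TI(Q)}\big\}.
\]
This holds even if only deterministic scenarios are allowed.
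\end{prop}

\begin{rem}
The results also determine how many forecasts can be screened with error tending to zero. Let $R^*(r)$ be the infimum of $I(Q)$ over balanced laws with $J(Q)=0$ and $\EE_Q\,d\ge r$. The proof shows that a finite infimum in \eqref{eq:ER} is attained, so an additive rule succeeds against $e^{RT}$ rivals when $R<R^*(r)$. If $R>R^*(r')$ for some $r'>r$, then Proposition \ref{prop2} and Lemma \ref{lem2} keep the error of every ranking rule away from zero.
\end{rem}

\section{Consequences for robust proxies}\label{sec4}

In Sections \ref{sec41} and \ref{sec42}, $\cA=[1,2]$, and the states are the laws $P$ of a return $X$ such that
\[
\EE X=0,\qquad\sigma_P^2=\EE X^2\in[1,2],\qquad\EE X^4\le\kappa,
\]
where $\kappa\ge6$ is fixed. We take $\cD=\Theta\times\cA$. By tightness, uniform integrability and Fatou's lemma, $\Theta$ is weakly compact and $\sigma_P^2$ is continuous on it. So Assumption \ref{as1} holds for the gaps below.

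\subsection{Target losses that can be ranked}\label{sec41}

To allow for locally constant volatility, let each period contain $m\ge1$ conditionally i.i.d.\ returns with law $P$, so that $Y=(X_1,\dots,X_m)$. Let $\mathcal L_m$ consist of the functions
\[
\tilde L(s,h)=F(s)+\sum_{j=0}^mf_j(h)s^j,\qquad s,h\in[1,2],
\]
with $F,f_0,\dots,f_m$ continuous. The case $m=1$ is the affine form of the robust losses of Patton (2011).

\begin{thm}\label{thm3}
Let $L$ be continuous on $[1,2]^2$ and let $d=L(\sigma_P^2,b)-L(\sigma_P^2,a)$. Then
\[
r^*=2\inf_{\tilde L\in\mathcal L_m}\|L-\tilde L\|_\infty .
\]
In particular, every positive gap can be ranked consistently if and only if $L\in\mathcal L_m$.
\end{thm}

\begin{rem}
Patton's theorem concerns the substitution of an unbiased proxy into $L$. Theorem \ref{thm3} shows that, for $m=1$, no biased, robust or multi-period proxy enlarges the class. Local constancy of the return distribution does enlarge it, by one polynomial degree for each extra return. Related ideas appear in multi-observation elicitation (Casalaina-Martin et al., 2017) and in the estimation of non-smooth functionals (Lepski, Nemirovski and Spokoiny, 1999).
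\end{rem}

\begin{rem}
For $L=|s-h|$ we get $e_m/2\le r^*\le2e_m$, where $e_m$ is the error of the best degree $m$ approximation $p_m$ to $|u|$ on $[-1,1]$. The upper bound uses $\tilde L=p_m(s-h)$, and the lower bound uses $L(s,3/2)-L(s,1)$. Since $e_m\asymp1/m$ (Bernstein, 1914), the resolution under absolute error has order $1/m$.
\end{rem}

\subsection{Heavy-tailed returns}\label{sec42}

Now let $m=1$ and $d=(\sigma_P^2-b)^2-2(\sigma_P^2-a)^2$. A gap of $r$ means that the rival's mean squared error (MSE) is at least twice that of $h$, plus $r$. Write $e(r)=r^{3/2}\log(1/r)$.

\begin{thm}\label{thm4}
There are $c,C>0$ and $r_0\in(0,r_\infty)$, depending only on $\kappa$, such that for $0<r\le r_0$ and $R\ge0$,
\[
(c\,e(r)-R)_+\le E(r,R)\le(C\,e(r)-R)_+ .
\]
For all $T$ and $N$, the MSE with proxy $X_t^2\wedge(6\kappa/\sqrt r)$ has error at most $Ne^{-cTe(r)}$. There is also a comparison rule, allowed to have cycles, with error at most $Ne^{-Tr/(144\kappa)}$.
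\end{thm}

\begin{rem}
Thus a clipped squared return, the simplest type of proxy in Wang, An and Zhu (2021), attains the best exponent up to a constant factor. For error $e^{-z}$, the level used here is $(T/z)^{1/3}$ up to logarithms, while their level $(T/z)^{1/2}$ is designed for plain loss differences. The corresponding power $2/3$ in the gap appears for Huber regression in Fan, Gu and Zhou (2024), who prove a lower bound for that estimator. The upper bound on $E(r,R)$ here applies to every ranking rule.
\end{rem}

\subsection{Covariance forecasts with jumps}

Let $\cA$ be the set of symmetric $n\times n$ matrices with eigenvalues in $[1/2,2]$. A state is a pair $(\Sigma,G)$, where $\Sigma\in\cA$ and $G$ is any law on $\RR^n$. The return vector has law $(1-\epsilon)\cN(0,\Sigma)+\epsilon G$. The better forecast is the truth, $h_t=\Sigma_t$, and the gap to a rival value $B$ is $\|\Sigma-B\|_F^2$. Assumption \ref{as1} does not hold here, and we use Proposition \ref{prop2} directly.

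\begin{thm}\label{thm5}
There are universal constants $c,C>0$ such that, if $0<\epsilon\le c$ and $n\ge C/\epsilon^2$, then
\[
r^\circ\le C\epsilon^2\qquad\text{and}\qquad\frac{\epsilon n}{10}\le r^*\le36\,\epsilon n .
\]
The upper bound on $r^*$ is achieved by the squared Frobenius loss with proxy $X_tX_t^\top1\{|X_t|^2\le8n\}$.
\end{thm}

\begin{rem}
A pairwise comparison detects a persistent error of order $\epsilon$ in one entry, in any dimension. No ranking is uniformly consistent against squared errors of a small multiple of $\epsilon$ \emph{per asset}, however long the sample. A related gap between locally linear and minimum distance estimators is known for i.i.d.\ data (He and Simpson, 1993). For a constant covariance matrix, a non-additive criterion, matrix depth, gives dimension-free contamination bias in operator norm (Chen, Gao and Ren, 2018). Theorem \ref{thm5} concerns time-varying matrices and Frobenius loss, and covers all non-additive criteria.
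\end{rem}

\section{Discussions}\label{sec5}

Averaging a loss is usually the starting point of forecast evaluation. In our setting it is a conclusion: if comparisons must form an order and must not depend on third forecasts, then average losses already give the optimal error exponent. The loss to be averaged depends on the model and on the gap, and it need not be the target loss. To obtain a better exponent one must allow cycles or let a comparison use the other forecasts. Theorems \ref{thm4} and \ref{thm5} show that allowing cycles can bring a large gain.

The results have limits. The upper bounds hold for every $T$, but the lower bounds are asymptotic at a fixed gap. The constant $1/(4\,K!)$ can be very small. It rules out consistency below the resolution, but does not show that the error approaches $1/2$. The results are minimax over freely changing conditional laws. Apart from the block model of Section \ref{sec41}, they do not cover smooth volatility, where the window proxies of Wang, An and Zhu (2021) have more information to use. A matching finite-sample lower bound for general models, and the exact exponent under smoothness constraints, are not obtained here.

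\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andersen, T. G. and Bollerslev, T. (1998). Answering the skeptics: Yes, standard volatility models do provide accurate forecasts. \emph{Internat. Econom. Rev.} 39, 885--905.
\item Bernstein, S. (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degr\'es donn\'es. \emph{Acta Math.} 37, 1--57.
\item Brand\~ao, F., Harrow, A., Lee, J. and Peres, Y. (2020). Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. \emph{IEEE Trans. Inform. Theory} 66, 5037--5054.
\item Casalaina-Martin, S., Frongillo, R., Morgan, T. and Waggoner, B. (2017). Multi-observation elicitation. \emph{Conference on Learning Theory}.
\item Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46, 1932--1960.
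\item Csisz\'ar, I. and K\"orner, J. (1981). Graph decomposition: A new key to coding theorems. \emph{IEEE Trans. Inform. Theory} 27, 5--12.
\item Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
\item Fan, J., Gu, Y. and Zhou, W.-X. (2024). How do noise tails impact on deep ReLU networks? \emph{Ann. Statist.} 52. arXiv:2203.10418.
\item Frederiksen, J. F., Matsui, M. and Pedersen, R. S. (2026). Heavy tails and predictive ability testing. arXiv:2605.16866.
\item Gallager, R. G. (1965). A simple derivation of the coding theorem and some applications. \emph{IEEE Trans. Inform. Theory} 11, 3--18.
\item Gneiting, T. (2011). Making and evaluating point forecasts. \emph{J. Amer. Statist. Assoc.} 106, 746--762.
\item Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. \emph{Electron. J. Stat.} 9, 1645--1712.
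\item Hansen, P. R. and Lunde, A. (2006). Consistent ranking of volatility models. \emph{J. Econometrics} 131, 97--121.
\item He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: Globally minimax versus locally linear estimation. \emph{Ann. Statist.} 21, 314--337.
\item Hoga, Y. and Dimitriadis, T. (2023). On testing equal conditional predictive ability under measurement error. \emph{J. Bus. Econom. Statist.} 41. arXiv:2106.11104.
\item Huber, P. J. (1965). A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36, 1753--1758.
\item Laurent, S., Rombouts, J. and Violante, F. (2013). On loss functions and ranking forecasting performances of multivariate volatility models. \emph{J. Econometrics} 173, 1--10.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
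\item Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.} 22, 925--965.
\item Merhav, N. (2013). Universal decoding for arbitrary channels relative to a given class of decoding metrics. \emph{IEEE Trans. Inform. Theory} 59. arXiv:1210.6764.
\item Minsker, S. and Mathieu, T. (2019). Excess risk bounds in robust empirical risk minimization. arXiv:1910.07485.
\item Patton, A. J. (2011). Volatility forecast comparison using imperfect volatility proxies. \emph{J. Econometrics} 160, 246--256.
\item Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{J. Math. Econom.} 16, 191--200.
\item Wang, W., An, R. and Zhu, Z. (2021). Volatility prediction comparison via robust volatility proxies: An empirical deviation perspective. arXiv:2110.01189.
\end{list}}

\appendix
\section{Proofs}

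We prove the two propositions first, then the main theorems, and then the applications.

\begin{proof}[{\bf Proof of Proposition \ref{prop1}}]
Fix a scenario. Put $\phi_t(b,y)=\nabla\ell(h_t,b,y)+\gamma d(\theta_t,h_t,b)$ and
\[
W_t=\sum_{j=1}^NW_t^j,\qquad W_t^j=\exp\bigg\{\frac1\rho\sum_{s\le t}\phi_s(g_s^j,Y_s)\bigg\}.
\]
Then $W_t/W_{t-1}=\int e^{\phi_t(b,Y_t)/\rho}\,\nu_t(db)$, where $\nu_t=\sum_j(W^j_{t-1}/W_{t-1})\delta_{g_t^j}$ is predictable. Hence $\EE[W_t^\rho\mid\mathcal F_{t-1}]\le e^{\Lambda_\rho}W_{t-1}^\rho$ and $\EE W_T^\rho\le N^\rho e^{T\Lambda_\rho}$. On the event in \eqref{eq:delta}, some $j$ has $\sum_t\phi_t(g^j_t,Y_t)\ge\gamma rT$, so $W_T^\rho\ge e^{\gamma rT}$. Markov's inequality gives the claim.
\end{proof}

\begin{lem}\label{lem1}
Let $(A_t,B_t,Y_t)$, $t\le T$, be independent copies of a triple satisfying \eqref{eq:bal}, with $A$ and $B$ in a set of $K$ points. Put $h=(A_t)$ and $g=(B_t)$. Then every ranking rule has $\PP(h\not\succ g)\ge1/K!$.
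\end{lem}

\begin{proof}[{\bf Proof of Lemma \ref{lem1}}]
Let $q_y(a,b)=\PP(A=a,B=b\mid Y=y)$. By \eqref{eq:bal}, for almost every $y$,
\[
\sum_bq_y(a,b)=\sum_bq_y(b,a)\quad\text{for all }a.
\]
List the simple directed cycles on the $K$ points, loops included, in a fixed order. For each cycle in turn, subtract from $q_y$ the largest multiple of the uniform distribution on its edges that leaves all entries nonnegative. The remainder still has equal row and column sums, and its support contains no cycle. It is therefore zero, since from any positive edge one could follow positive edges until a vertex repeats. So $q_y$ is a mixture of uniform distributions on cycles, with weights that are Borel in $y$.

Draw $Y$, then a cycle from this mixture, and then a uniform vertex $A^0$ of the cycle. Let $A^i$ be the vertex reached after $i$ steps. Every cycle length divides $K!$, so $A^{K!}=A^0$. Moreover, $(A^i,A^{i+1},Y)$ has the law of $(A,B,Y)$ for each $i$.

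Do this independently for $t=1,\dots,T$, and put $h^i=(A_t^i)_{t\le T}$. The forecasts $h^0,\dots,h^{K!}=h^0$ share the same outcomes, and we use the same $U$ for all of them. At least one of the $K!$ relations $h^i\succ h^{i+1}$ must fail. Each fails with probability $\PP(h\not\succ g)$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop2}}]
Let $\QQ$ and $\bar\QQ$ be the laws under which $(S_t,B_t,Y_t)_{t\le T}$ are i.i.d.\ from $Q$ and $\bar Q$ respectively, with $U$ independent. Put $h=(A_t)$ and $g=(B_t)$. Let $\mathcal G$ be generated by $(S_t,Y_t)_{t\le T}$ and $U$. Set $\xi=d\QQ/d\bar\QQ$ and $\zeta=\EE_{\bar\QQ}[\xi\mid\mathcal G]$. Under $\QQ$, $\log\xi$ and $\log\zeta$ are sums of $T$ i.i.d.\ integrable variables with means $I=I(Q)$ and $J=J(Q)$. Consider
\[
\mathcal E=\Big\{h\not\succ g,\quad\sum_td(\theta_t,A_t,B_t)\ge rT,\quad\xi\le e^{(1+\eta)TI},\quad\zeta\le e^{(1+\eta)TJ}\Big\}.
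\]
The last three conditions do not involve the rule, and their $\QQ$-probability tends to one by the law of large numbers. (If $I=0$ or $J=0$, the corresponding density equals one.) By Lemma \ref{lem1}, $\QQ(\mathcal E)\ge1/(2\,K!)$ for $T\ge T_0$.

Let $p=\bar\QQ(\mathcal E\mid\mathcal G)$ and $\psi=\EE_{\bar\QQ}[\xi1_{\mathcal E}\mid\mathcal G]$. Then $\EE_{\bar\QQ}\psi=\QQ(\mathcal E)$, $\psi\le e^{(1+\eta)TI}p$, and $\psi\le\zeta1\{\zeta\le e^{(1+\eta)TJ}\}$. Therefore
\begin{equation}\label{eq:com}
\min(1,Np)\ge\psi\,\min\big\{e^{-(1+\eta)TJ},\,Ne^{-(1+\eta)TI}\big\}.
\end{equation}
Now draw $(S_t)$ i.i.d.\ from its marginal. Given it, draw $g_t^j\sim\nu_t$ and $Y_t\sim P_{\theta_t}$, all independently. Given $\mathcal G$, the $N$ rivals independently produce the event $\mathcal E$, each with probability $p$. The rule thus errs with probability at least
\[
\EE_{\bar\QQ}[1-(1-p)^N]\ge\tfrac12\EE_{\bar\QQ}\min(1,Np).
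\]
By \eqref{eq:com} this is at least the stated bound. Conditionally on $(S_t)$ and all the rivals, the scenario is deterministic. So some deterministic scenario has at least this error.
\end{proof}

\begin{lem}\label{lem2}
Under Assumption \ref{as1}, for each balanced $Q$ and $\eta>0$ there is a balanced $Q'$ under which $A$ and $B$ take finitely many values, with $I(Q')\le I(Q)$, $J(Q')\le J(Q)$ and $\EE_{Q'}d\ge\EE_Q\,d-\eta$.
\end{lem}

\begin{proof}[{\bf Proof of Lemma \ref{lem2}}]
We may assume that $\cD=\Theta\times\cA$. By uniform continuity there is a Borel map $q:\cA\to\cA$ with finite range such that $|d(\theta,q(a),q(b))-d(\theta,a,b)|\le\eta$ everywhere. Let $Q'$ be the image of $Q$ under
\[
(\theta,a,\nu,b,y)\mapsto(\theta,q(a),\nu\circ q^{-1},q(b),y).
\]
It is balanced, and the same map sends $\bar Q$ to $\overline{Q'}$. The data processing inequality gives the bounds on $I$ and $J$.
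\end{proof}

\begin{lem}\label{lem3}
Under Assumption \ref{as1}, $I$ and $J$ are convex and weakly lower semicontinuous, and the sublevel sets of $I$ are weakly compact. For all $r$, $R\ge0$ and real $c<E(r,R)$, there are a bounded continuous $\ell$, $\gamma\ge0$ and $\rho\in(0,1]$ such that $\gamma r-\rho R-\Lambda_\rho(\ell,\gamma)\ge c$.
\end{lem}

\begin{proof}[{\bf Proof of Lemma \ref{lem3}}]
The map $s=(\theta,a,\nu)\mapsto\delta_s\otimes\nu\otimes P_\theta$ is weakly continuous, so $Q\mapsto\bar Q$ is affine and continuous. The divergence is jointly convex and lower semicontinuous, which gives the first claim. The pair $(S,B)$ ranges over a compact space, and $\{P_\theta\}$ is tight by Prokhorov's theorem. For every Borel set $D\subset\cY$, data processing gives
\[
Q(Y\in D)\,\log\frac1{\sup_\theta P_\theta(D)}\le I(Q)+\log2 .
\]
So the sublevel sets of $I$ are tight, and hence compact.

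A law is balanced exactly when $\EE_Q\nabla\ell=0$ for all bounded continuous $\ell$. Each of these conditions defines a closed set. The compact set $\{J\le c,\ I-R\le c,\ \EE_Q\,d\ge r\}$ contains no balanced law. Hence there are finitely many $\ell_1,\dots,\ell_k$ such that no law in this set has $\EE_Q\nabla\ell_i=0$ for all $i$.

Let $\mathcal C\subset\RR^{3+k}$ consist of the points $(x_1,x_2,x_3,u)$ for which some $Q$ satisfies
\[
J(Q)-c\le x_1,\quad I(Q)-R-c\le x_2,\quad r-\EE_Q\,d\le x_3,\quad\EE_Q\nabla\ell_i=u_i\ \ (i\le k).
\]
This set is nonempty and convex, and it is closed by the compactness just proved. It does not contain the origin. So there are $\alpha_1,\alpha_2,\gamma\in\RR$ and $\beta\in\RR^k$ with
\[
\inf_{\mathcal C}\,(\alpha_1x_1+\alpha_2x_2+\gamma x_3-\beta^\top u)>0.
\]
Since $\mathcal C$ is stable under increasing $x_1,x_2,x_3$, we have $\alpha_1,\alpha_2,\gamma\ge0$. Since $x_2$ is bounded below on $\mathcal C$, we may increase $\alpha_2$ slightly and assume that $\alpha_2>0$. Rescale so that $\alpha_1+\alpha_2=1$. Put $\rho=\alpha_2$, $\ell=\sum_i\beta_i\ell_i$ and $\phi=\nabla\ell+\gamma d$. Then every $Q$ with $I(Q)<\infty$ satisfies
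\begin{equation}\label{eq:sep}
(1-\rho)J(Q)+\rho I(Q)-\EE_Q\phi\ge c+\rho R-\gamma r .
\end{equation}
Fix $s=(\theta,a,\nu)$, and let $V(y)=\int e^{\phi/\rho}\,d\nu$ and $Z=\int V^\rho\,dP_\theta$. Take $Q$ to have density $e^{\phi/\rho}V^{\rho-1}/Z$ with respect to $\delta_s\otimes\nu\otimes P_\theta$. Then
\[
J(Q)=\rho\,\EE_Q\log V-\log Z,\qquad I(Q)=\rho^{-1}\EE_Q\phi-(1-\rho)\EE_Q\log V-\log Z .
\]
The left side of \eqref{eq:sep} therefore equals $-\log Z$. Taking the supremum of $\log Z$ over $s$ gives $\Lambda_\rho(\ell,\gamma)\le\gamma r-\rho R-c$.
\end{proof}

\begin{proof}[{\bf Proof of Theorems \ref{thm1} and \ref{thm2}}]
By the chain rule and convexity,
\[
I(Q)\ge\EE_Q\,\KL(Q_{Y\mid S,B}\,\|\,P_\theta)\ge\EE_Q\,\KL(Q_{Y\mid\theta,A,B}\,\|\,P_\theta).
\]
Any law of $(\theta,A,B,Y)$ can be extended by $\nu=\delta_B$, and then equality holds. As $J\le I$, this proves $E(r,0)=E(r)$. Also $E(r)-R\le E(r,R)\le E(r)$, so $E(r,R)$ is finite for $r<r_\infty$ and infinite for $r>r_\infty$.

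Lemma \ref{lem3} and Proposition \ref{prop1} give the bound $e^{-cT}$ for all $T$ and $N\le e^{RT}$. They also give
\begin{equation}\label{eq:chain}
E(r,R)\le\sup_{\ell,\gamma,\rho}\{\gamma r-\rho R-\Lambda_\rho(\ell,\gamma)\}\le\liminf_T-\frac1T\log\delta_T^*(r,\lfloor e^{RT}\rfloor).
\end{equation}
This settles the case $r>r_\infty$.

Let $r<r'<r_\infty$, and let $Q$ be balanced with $I(Q)<\infty$ and $\EE_Q\,d\ge r'$. Apply Lemma \ref{lem2} with tolerance less than $r'-r$, and then Proposition \ref{prop2} with $\eta\downarrow0$. Taking the infimum over $Q$ yields
\[
\limsup_T-\frac1T\log\delta_T^*(r,\lfloor e^{RT}\rfloor)\le E(r',R),
\]
even for deterministic scenarios. The function $E(\cdot,R)$ is convex and finite on $(-\infty,r_\infty)$, hence continuous there. Letting $r'\downarrow r$ shows that the limit exists and that equality holds throughout \eqref{eq:chain}. This proves Theorem \ref{thm2}. Theorem \ref{thm1} is the case $R=0$, in which $\rho=1$ is optimal because $\Lambda_1\le\Lambda_\rho$.
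\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor1}}]
Call the two expressions $r_1$ and $r_2$. The laws defining $r_1$ are the marginals of the balanced laws with $I=0$. These form a compact set, which is nonempty because we can take $B=A$. So the maximum is attained. For such a law $\EE_Q\nabla\ell=0$, and averaging the expression in braces gives $r_1\le r_2$. If $r<r_1$, then Lemma \ref{lem2} and Proposition \ref{prop2}, with $I=J=0$, give $\liminf_T\delta^*_T(r,1)>0$.

Let $r>r_1$. A finite infimum in \eqref{eq:ER} is attained, by Lemma \ref{lem3}, so $E(r,0)>0$. The same lemma gives $\ell$ and $\gamma$ with $\Lambda_1(\ell,\gamma)<\gamma r$. By Proposition \ref{prop1}, $\succ_\ell$ has exponentially small error. Hence $r^*=r_1$. Taking $b=a$ shows that $\gamma>0$. Jensen's inequality then gives $d+\EE_\theta\nabla(\ell/\gamma)<r$ everywhere. So $r_2\le r$, and therefore $r_2\le r_1$.
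\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm3}}]
Write $\operatorname{osc}$ for the maximum minus the minimum. By Corollary \ref{cor1}, $r^*=\inf_\ell\omega(\ell)$, where
\[
\omega(\ell)=\max_P\ \operatorname{osc}_h\{L(\sigma_P^2,h)-\EE_{P^{\otimes m}}\ell(h,Y)\}.
\]
For $s\in[1,2]$, let $P_s$ be the symmetric law under which $X^2=2$ with probability $s-1$, and $X^2=1$ otherwise. It lies in the model and has variance $s$. For any $\ell$, its expected loss has the form $\sum_{j\le m}f_j(h)s^j$ with continuous $f_j$. Let $F(s)$ be the midpoint of the range of $h\mapsto L(s,h)-\sum_jf_j(h)s^j$. Then $F$ is continuous, and the resulting $\tilde L\in\mathcal L_m$ satisfies $2\|L-\tilde L\|_\infty\le\omega(\ell)$.

Conversely, given $\tilde L\in\mathcal L_m$, take $\ell_M(h,Y)=\sum_{j=0}^mf_j(h)\prod_{i=1}^j(X_i^2\wedge M)$. We have $0\le\sigma_P^2-\EE_P(X^2\wedge M)\le\kappa/M$. So the expected loss converges to $\sum_jf_j(h)\sigma_P^{2j}$, uniformly in $(P,h)$, as $M\to\infty$. Thus $\limsup_M\omega(\ell_M)\le2\|L-\tilde L\|_\infty$.

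Finally, a continuous $L$ lies in $\mathcal L_m$ exactly when $L(s,h)-L(s,1)$ is a polynomial in $s$ of degree at most $m$ for each $h$. (The coefficients are then continuous by interpolation.) This condition is preserved by uniform limits, which proves the last claim.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm4}}]
\emph{The two rules.} For $M\ge2$ let $Z=X^2\wedge M$ and $\xi=Z-\sigma^2$. Then $|\xi|\le M$, $\EE\xi^2\le\kappa$ and $|\EE\xi|\le\kappa/M$. Put $u=(\sigma^2-a)^2$, $v=(\sigma^2-b)^2$ and $w=b-a\in[-1,1]$, so that
\[
D:=(Z-a)^2-(Z-b)^2=u-v+2w\xi .
\]
From $w^2\le2(u+v)$ and $d=v-2u$ we get $u-v+\frac23d\le-w^2/6$. Using $e^x\le1+x+\frac12x^2e^{|x|}$, we obtain for $\lambda>0$
\begin{equation}\label{eq:mgf}
\log\EE e^{\lambda D}+\frac{2\lambda}3d\le\lambda\bigg\{-\frac{w^2}6+\frac{2\kappa|w|}M+2\lambda\kappa w^2e^{2\lambda|w|M}\bigg\}.
\end{equation}

First take $M=6\kappa/\sqrt r$ and $\lambda=(\log M)/(4M)$. For small $r$, the last term in braces is at most $w^2\kappa(\log M)/(2\sqrt M)\le w^2/12$. The middle term is at most $w^2/12+12\kappa^2/M^2=w^2/12+r/3$. So $\ell=\lambda(Z-h)^2$ and $\gamma=2\lambda/3$ give $\gamma r-\Lambda_1\ge\lambda r/3\ge c\,e(r)$. Proposition \ref{prop1} gives the stated error bound.

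Next take $\lambda=1/(96\kappa)$ and $M=24\kappa/|w|$, with $D=0$ when $w=0$. The right side of \eqref{eq:mgf} is then at most zero. The quantity $D$ is antisymmetric in $(a,b)$, so declaring $h\succ g$ when $\sum_tD_t<0$ defines a comparison rule. For each rival, $\exp\{\lambda\sum_{s\le t}(D_s+\frac23d_s)\}$ is a supermartingale. Markov's inequality and a union bound give error at most $Ne^{-2\lambda rT/3}=Ne^{-Tr/(144\kappa)}$.

\emph{A balanced law.} Let $r\le1/48$ and $K=\lfloor(3r)^{-1/2}\rfloor\ge4$. Put $v_j=1+j/K$ for $0\le j\le K$, and
\[
\pi_j=\frac1{K(K-v_{j-1})}\in[K^{-2},2K^{-2}],\qquad1\le j\le K .
\]
All returns have independent symmetric signs. We use the following states, with $\varphi$ chosen so that their masses sum to one.
\begin{itemize}
\item For $1\le j\le K$, state $j$ has mass $\varphi/\pi_j$. In it, $X^2=K$ with probability $\pi_j$, $X^2=v_{j-1}$ otherwise, and $A=v_j$. If $j\ge2$, then $B=v_{j-1}$. If $j=1$, then $B=v_K$ when $X^2=K$, and $B=v_1$ otherwise.
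\item For $2\le j\le K$, state $j'$ has mass $\varphi(1-\pi_j)/\pi_j$. In it, $X^2=A=v_{j-1}$ and $B=v_j$.
\end{itemize}
In each state, let $\nu$ be the conditional law of $B$. Every state has variance $A$ and fourth moment at most $4+K^2\pi_j\le6$.

The law is balanced. On $\{X^2=K\}$, each edge of the cycle $v_K\to v_{K-1}\to\dots\to v_1\to v_K$ has mass $\varphi$. On $\{X^2=v_{j-1}\}$ with $j\ge2$, the pairs $(v_j,v_{j-1})$ and $(v_{j-1},v_j)$ have equal mass. On $\{X^2=v_0\}$ we have $A=B$.

Since $\sum_j\varphi/\pi_j\le1$, we have $\varphi\le2/K^3$, and state $1$ has mass at most $2/K\le1/2$. As $d=(A-B)^2$, it follows that $\EE_Q\,d\ge1/(2K^2)>r$. The returns follow the model, so $J=0$. Only state $1$ contributes to $I$, through the mutual information between $B$ and $X$. Hence
\[
I=\frac\varphi{\pi_1}\Big\{\pi_1\log\frac1{\pi_1}+(1-\pi_1)\log\frac1{1-\pi_1}\Big\}\le\varphi\log\frac e{\pi_1}\le\frac{2\log(eK^2)}{K^3}\le C\,e(r).
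\]
This proves $r<r_\infty$ and the upper bound on $E(r,R)$. The lower bound follows from the first rule, Theorem \ref{thm2} and $E(r,R)\ge0$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm5}}]
For both upper bounds we use one observation. Suppose that $\chi(A,B,x)$ is bounded, antisymmetric in $(A,B)$, and satisfies $\EE\chi(\Sigma,B,X)\ge\|\Sigma-B\|_F^2-r_1$ in every state. Declare $h\succ g$ when $\sum_t\chi(h_t,g_t,X_t)>0$. By the Azuma--Hoeffding inequality, this rule has exponentially small error for each $r>r_1$.

\emph{Pairwise comparison.} Let $p_A$ be the density of $\cN(0,A)$, and let $\tau=\TV(p_A,p_B)$. Theorem 1.1 of Devroye, Mehrabian and Reddad (2018) gives $\tau\ge\frac1{100}\min\{1,\|A^{-1/2}BA^{-1/2}-\Id\|_F\}$ for positive definite $A,B$. On $\cA$ this implies $\tau\ge\frac1{200}\min\{1,\|A-B\|_F\}$. Let $f=\operatorname{sgn}(p_A-p_B)$ and $\psi=f-\frac12\int f\,(p_A+p_B)$. Then $\psi$ is antisymmetric in $(A,B)$, $|\psi|\le2$, and $\int\psi\,p_A=\tau$.

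If $\epsilon\le1/1600$ and $\|A-B\|_F\ge1600\epsilon$, then $\tau\ge8\epsilon$. When $\Sigma=A$ we therefore have $\EE\psi\ge(1-\epsilon)\tau-2\epsilon\ge\tau/4$. Take $\chi=4\|A-B\|_F^2\,\psi/\tau$ for such pairs, and $\chi=0$ for the others. This gives $r^\circ\le(1600\epsilon)^2$.

\emph{Upper bound for rankings.} Let $\hat\Sigma=XX^\top1\{|X|^2\le8n\}$ and $\chi=\|B-\hat\Sigma\|_F^2-\|A-\hat\Sigma\|_F^2$, which defines an additive rule. We have
\[
\EE\chi(\Sigma,B,X)=\|\Sigma-B\|_F^2-2\langle B-\Sigma,\ \EE\hat\Sigma-\Sigma\rangle .
\]
Let $Z\sim\cN(0,\Sigma)$ and $D=|Z|^2-\operatorname{tr}\Sigma$, so that $\EE D^2\le8n$. On $\{|Z|^2>8n\}$ we have $D\ge6n$ and $|Z|^2\le\frac43D$. Thus $\EE|Z|^21\{|Z|^2>8n\}\le\frac43\cdot\frac{8n}{6n}<2$. The trace norm of $\EE\hat\Sigma-\Sigma$ is therefore at most $\epsilon(8n+2n)+2\le12\epsilon n$, as $\epsilon n\ge1$. Since $\|B-\Sigma\|_{\rm op}\le3/2$, we get $r^*\le36\epsilon n$.

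\emph{Lower bound for rankings.} We construct a balanced law with $I=0$. Let $k=\lfloor n/2\rfloor$. Let $\Pi_0,\Pi_1,\Pi_2$ project onto the coordinates $\{1,\dots,k\}$, $\{2,\dots,k+1\}$ and $\{k+1,\dots,2k\}$ respectively. Put $z_i(x)=(|\Pi_ix|^2,|x|^2)$, and let $\mu_i$ be the law of $z_i(Z)$ for $Z\sim\cN(0,\Id+\Pi_0)$.

In the coordinates $(|\Pi_iZ|^2,|Z|^2-|\Pi_iZ|^2)$, the laws $\mu_0$ and $\mu_1$ are those of
\[
(V+Z_1^2,\ W+Z_{k+1}^2)\quad\text{and}\quad(V+Z_{k+1}^2,\ W+Z_1^2),
\]
where $V\sim2\chi^2_{k-1}$, $W\sim\chi^2_{n-k-1}$, $Z_1$ and $Z_{k+1}$ are independent. Shifting a unimodal density by $s$ changes it in total variation by at most $|s|$ times its maximum. The densities of $V$ and $W$ are unimodal with maxima $O(n^{-1/2})$. Conditioning on $(Z_1,Z_{k+1})$ gives $\TV(\mu_0,\mu_1)=O(n^{-1/2})$, which is at most $\epsilon/8$ when $n\ge C/\epsilon^2$.

Consider the signed measure
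\[
\mu=(1-\tfrac{3\epsilon}8)(\mu_0-\mu_1)+\tfrac\epsilon8(\mu_0-\mu_2).
\]
Its positive and negative parts $\mu^\pm$ have mass at most $\epsilon/4$. They have the same second marginal, because $\mu_0,\mu_1,\mu_2$ do. Coupling them independently given the second coordinate produces a measure on triples $(s,s',u)$, with $0\le s,s'\le u$, under which $(s,u)$ has marginal $\mu^-$ and $(s',u)$ has marginal $\mu^+$. Map such a triple to the nonnegative vector $x$ with
\[
x_1^2=(s-s')_+,\quad x_2^2=s\wedge s',\quad x_{k+1}^2=(s'-s)_+,\quad x_n^2=u-s\vee s',
\]
and all other coordinates zero. Then $z_0(x)=(s,u)$ and $z_1(x)=(s',u)$. Add an atom at the origin to bring the total mass to $\epsilon/4$, and normalize. We obtain a probability law $G_0$ with
\begin{equation}\label{eq:repair}
\tfrac\epsilon4\,(G_0\circ z_0^{-1}-G_0\circ z_1^{-1})=-\mu .
\end{equation}

Define $(\iota,X_0)$ as follows. With probability $1-3\epsilon/8$, let $\iota=1$ and $X_0=Z$. With probability $\epsilon/4$, let $\iota=1$ and $X_0\sim G_0$. With probability $\epsilon/8$, let $\iota=2$ and $X_0=Z$. By \eqref{eq:repair}, $z_0(X_0)$ and $z_\iota(X_0)$ have the same law. Let $O$ be an independent Haar orthogonal matrix, and put
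\[
\Sigma_A=\Id+O\Pi_0O^\top,\qquad\Sigma_B=\Id+O\Pi_\iota O^\top,\qquad X=OX_0 .
\]
The orthogonal group acts on pairs $(\Pi,x)$, with $\Pi$ a projection of rank $k$, and its orbits are the level sets of $(|\Pi x|^2,|x|^2)$. The law of a pair after a Haar rotation depends only on its orbit. Hence $(\Sigma_A,X)$ and $(\Sigma_B,X)$ have the same law. Also, given $(O,\iota)$, the law of $X$ dominates the measure $(1-\epsilon/2)\cN(0,\Sigma_A)$.

It remains to make the forecasts finite-valued. For $\Id\preceq\Sigma\preceq2\Id$, let $q(\Sigma)$ be the first point of a fixed finite net of symmetric matrices that lies within $\epsilon/(2n)$ of $\Sigma-\frac\epsilon{2n}\Id$ in operator norm. Then $(1-\epsilon/n)\Sigma\preceq q(\Sigma)\preceq\Sigma$. So $q(\Sigma)\in\cA$, and
\[
p_\Sigma\ge(1-\epsilon/n)^{n/2}\,p_{q(\Sigma)}\ge(1-\epsilon/2)\,p_{q(\Sigma)} .
\]
Set $A=q(\Sigma_A)$ and $B=q(\Sigma_B)$. Given $(O,\iota)$, the law of $X$ dominates $(1-\epsilon)\cN(0,A)$. It therefore equals $P_\theta$ for a state $\theta=(A,G)$. Both $\theta$ and $B$ are functions of $(O,\iota)$. With $\nu=\delta_B$, we thus have a balanced law with $I=J=0$ and finitely many forecast values. Since $\|\Pi_0-\Pi_2\|_F^2=2k$ and $\|q(\Sigma)-\Sigma\|_F\le\epsilon/\sqrt n$,
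\[
\EE\|A-B\|_F^2\ge\frac\epsilon8\Big(\sqrt{2k}-\frac{2\epsilon}{\sqrt n}\Big)^2>\frac{\epsilon n}{10}.
\]
Proposition \ref{prop2} gives $\liminf_T\delta_T^*(\epsilon n/10,1)>0$, and so $r^*\ge\epsilon n/10$.
\end{proof}

\end{document}
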